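# MODEL MERGING THROUGH WINDOW WEIGHTS: A SHORT PROOF OF THE FUNCTIONAL SCALING LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the functional scaling law for model merging (MM-FSL) in power-law kernel regression, with its hypotheses and conclusions unchanged. The exact risk decomposition follows by averaging a two-time second moment. The rates follow from one observation: a sum of three nonnegative numbers is within a factor of three of their maximum. Applied to two independent checkpoints, this expresses the signal function, the forgetting kernel, and the kernel's shape factor through a single integral of the weight in a time window. Signal saturation, the critical logarithm, and the kernel law then reduce to integrating a power. The proof needs no stochastic Fubini theorem, spectral filter estimate, splitting of the spectrum, or separate analysis of a singular double integral. The window formula holds uniformly over all profiles and also gives a necessary and sufficient condition for merging to preserve the signal rate.

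## 1 INTRODUCTION

Model merging replaces the final iterate of a training run by a weighted average of its checkpoints. Anonymous (2026) determines the risk of this average in a continuous-time model of SGD. Their main theorem, MM-FSL, separates the risk into a signal function $S_\phi$ and a noise integral with kernel $K_\phi$, for any learning rate (LR) schedule. It also gives the decay rates of both.

The original proof analyzes each eigendirection through a spectral filter and treats the two rates by different arguments. Yet $S_\phi$ and $K_\phi$ are averages of power laws over the same pairs of checkpoints. This suggests the following question.

**Question.** *Can one elementary estimate on pairs of checkpoints give all the rates in MM-FSL?*

It can. Let $m_x(r)$ be the merge weight in the relative-time window $[x,x+r]$, and let $s$ and $\nu$ be the last-iterate decay exponents. For every profile, we show that

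$$
\underbrace{S_\phi(t)\asymp t^{-s}\int_{1/t}^\infty \frac{m_0(r)^2}{r^{s+1}}\,\mathrm dr}_{\text{signal learning}},
\qquad
\underbrace{K_\phi(t;xt)\asymp t^{-\nu}\int_{1/t}^\infty \frac{m_x(r)^2}{r^{\nu+1}}\,\mathrm dr}_{\text{noise forgetting}}.
\tag{1.1}
$$

This note makes three contributions:

- **First, a shorter proof:** we prove all of MM-FSL in three brief steps. We also prove the last-iterate power laws, so no result of the original paper is assumed.
- **Second, a common mechanism:** the signal and noise rates are two evaluations of the same integral.
- **Third, consequences for general profiles:** we characterize when the signal rate is preserved and estimate the kernel uniformly in the injection time.

## 2 RELATED WORK

**Functional scaling laws.** Li et al. (2025) introduced the intrinsic-time framework and established the last-iterate power laws. Theorem 1 is due to Anonymous (2026), whose Appendix A is the only earlier proof we know. That paper also uses two independent checkpoint locations to compute limiting constants (its Sections 4.1 and 5.1 and Appendix A.1), and the two-time covariance under constant LR (its Appendices B–D). We borrow both devices. Our addition is the reduction to a maximum, which gives (1.1) and covers all three signal regimes and the kernel together.

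**Averaging theory and cumulative mass.** Saturation of uniformly averaged SGD appears in Dieuleveut & Bach (2016). Mücke et al. (2019) explain it through spectral filters and remove it by tail averaging. Expanding an averaged risk over pairs of iterates is standard (Zou et al., 2021; Meterez et al., 2025). So is the layer-cake representation used in our Step 2 (Lieb & Loss, 2001). Wang et al. (2026) characterize last-iterate power laws through cumulative spectral mass. In (1.1), cumulative merge weight plays an analogous role.

## 3 PRELIMINARIES

**Setting and notation.** We use the model of Anonymous (2026). The relation $f\asymp g$ means $cg\le f\le Cg$ for positive constants $c,C$, and $f\sim g$ means $f/g\to1$. The excess risk is $\mathcal E(\boldsymbol\theta)=\frac12\sum_{j\ge1}\lambda_j(\theta_j-\theta_j^*)^2$, where

$$
\lambda_j\asymp j^{-q},\qquad \lambda_j|\theta_j^*|^2\asymp j^{-1-sq},\qquad q>1,\quad s>0.
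\tag{3.1}
$$

The target need not lie in $\ell^2$. Put $\nu=2-1/q\in(1,2)$.

**Dynamics and intrinsic time.** Let $\varphi\ge0$ be the LR as a function of intrinsic time. It is deterministic and integrable on bounded intervals. With independent Brownian motions $W_j$, the coordinates solve

$$
\mathrm d\vartheta_j(t)=-\lambda_j(\vartheta_j(t)-\theta_j^*)\,\mathrm dt+\sqrt{\lambda_j\varphi(t)}\,\mathrm dW_j(t),\qquad \vartheta_j(0)=0.
\tag{3.2}
$$

**Baseline FSL.** The last-iterate signal function and forgetting kernel are

$$
S(t)=\frac12\sum_j\lambda_j|\theta_j^*|^2e^{-2\lambda_jt},\qquad
K(t)=\frac12\sum_j\lambda_j^2e^{-2\lambda_jt}.
\tag{3.3}
$$

They obey the known estimates

$$
S(t)\asymp(1+t)^{-s},\qquad K(t)\asymp(1+t)^{-\nu},\qquad t\ge0,
\tag{3.4}
$$

which Appendix A.1 proves in a few lines.

**Fractional merging.** A *profile* is a probability density $\phi$ on $[0,1]$, extended by zero outside this interval. The merged model and its expected risk are

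$$
\bar{\boldsymbol\vartheta}_\phi(t)=\int_0^1\phi(u)\boldsymbol\vartheta(tu)\,\mathrm du,\qquad
\overline{\mathcal E}_\phi(t)=\mathbb E\big[\mathcal E(\bar{\boldsymbol\vartheta}_\phi(t))\big].
$$

## 4 FUNCTIONAL SCALING LAWS FROM WINDOW WEIGHTS

We state the theorem and then the formula behind its rates. Appendix A proves both.

**Theorem 1 (MM-FSL; Anonymous, 2026).** *Assume (3.1) and (3.2). For any profile $\phi$ and any $t>0$,*

$$
\overline{\mathcal E}_\phi(t)=S_\phi(t)+\int_0^tK_\phi(t;\tau)\varphi(\tau)\,\mathrm d\tau,
\tag{4.1}
$$

*with*

$$
\begin{aligned}
S_\phi(t)&=\int_0^1\!\int_0^1\phi(u)\phi(v)\,S\Big(\frac{t(u+v)}2\Big)\,\mathrm du\,\mathrm dv,\\
K_\phi(t;\tau)&=\int_{\tau/t}^1\int_{\tau/t}^1\phi(u)\phi(v)\,K\Big(\frac{t(u+v)}2-\tau\Big)\,\mathrm du\,\mathrm dv,\qquad 0\le\tau\le t.
\end{aligned}
\tag{4.2}
$$

*Suppose further that $\phi$ is continuous and positive on $(0,1)$, and that $\phi(u)\sim c_0u^{\kappa-1}$ as $u\downarrow0$ for some $c_0,\kappa>0$. Then, for $t\ge2$,*

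$$
S_\phi(t)\asymp
\begin{cases}
t^{-s},&s<2\kappa,\\
t^{-s}\log t,&s=2\kappa,\\
t^{-2\kappa},&s>2\kappa,
\end{cases}
\tag{4.3}
$$

*and, at any fixed $x\in(0,1)$,*

$$
K_\phi(t;xt)\asymp t^{-\nu}F_\phi(x),\qquad
F_\phi(x)=\int_x^1\!\int_x^1\frac{\phi(u)\phi(v)}{(u+v-2x)^\nu}\,\mathrm du\,\mathrm dv,
\tag{4.4}
$$

*where $0<F_\phi(x)<\infty$. The implied constants do not depend on $t$. They may depend on $\phi$, and those in (4.4) also on $x$.*

### 4.1 One Integral for Signal and Noise

For $x\in[0,1]$, $p>0$, and $\varepsilon\ge0$, define

$$
m_x(r)=\int_x^{x+r}\phi(u)\,\mathrm du,\qquad
I_p(x,\varepsilon)=\int_\varepsilon^\infty\frac{m_x(r)^2}{r^{p+1}}\,\mathrm dr.
\tag{4.5}
$$

**Proposition 1 (Window formula).** *Assume (3.1). For every profile, every $t>0$, and every $x\in[0,1]$,*

$$
S_\phi(t)\asymp t^{-s}I_s(0,1/t),\qquad
K_\phi(t;xt)\asymp t^{-\nu}I_\nu(x,1/t),\qquad
F_\phi(x)\asymp I_\nu(x,0).
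\tag{4.6}
$$

*The constants depend only on the exponents and constants in (3.1). In the last relation, both sides may be infinite.*

**Why a squared weight appears.** An error introduced at relative time $x$ contributes through pairs of checkpoints that both follow $x$. Up to a constant, the later checkpoint of the pair determines how far the error has decayed. The pairs that lie within distance $r$ after $x$ have total weight exactly $m_x(r)^2$.

**Where saturation comes from.** If $m_x(r)\asymp r^k$ near zero, then $I_p(x,0)$ is finite exactly when $p<2k$. For the signal, $k=\kappa$, which gives the threshold $s=2\kappa$. For noise injected at an interior time, $k=1$, and the threshold is never reached because $\nu<2$.

### 4.2 Comparison with the Original Proof

| Claim | Anonymous (2026), Appendix A | This note |
|---|---|---|
| Decomposition (4.1)–(4.2) | Define averaged responses, justify stochastic Fubini, apply Itô isometry, and expand the squared responses | Apply Itô isometry and average |
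| Signal rates (4.3) | Bound a Laplace filter above and below, then split a spectral sum at a moving index | Window formula with $(p,k)=(s,\kappa)$ |
| Kernel law (4.4) | Isolate the singular corner of a double integral and compare with a regularized integral | The same formula with $(p,k)=(\nu,1)$ |

The original argument takes the power law for $K$ as given. Ours uses the power laws for both $S$ and $K$, which have the same short proof. Once the decomposition is established, the spectrum enters only through these two laws.

## 5 IMPLICATIONS FOR GENERAL MERGING PROFILES

Proposition 1 requires no regularity of the profile, so it also applies beyond Theorem 1. The two consequences below are proved in Appendix B and are not used in the main proof.

### 5.1 Which Profiles Preserve the Rates?

**Corollary 1 (Rate criteria).** *Assume (3.1), and let $\phi$ be any profile. Then $S_\phi(t)\asymp t^{-s}$ for $t\ge2$ if and only if*

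$$
\int_0^1 m_0(r)^2\,r^{-s-1}\,\mathrm dr<\infty.
\tag{5.1}
$$

*Moreover, the comparison in (4.4) holds at every $x$ for which $F_\phi(x)<\infty$.*

A tail profile that omits an initial interval has $m_0=0$ near zero, so it satisfies (5.1) for every $s$.

### 5.2 Noise at All Injection Times

**Corollary 2 (Uniform kernel estimate).** *Assume (3.1). Suppose $\phi$ is bounded, and bounded below by a positive constant on $[1-\delta,1]$ for some $\delta\in(0,1]$. Then, uniformly over $t>0$ and $0\le\Delta\le t$,*

$$
K_\phi(t;t-\Delta)\asymp\frac{\Delta^2}{t^2(1+\Delta)^\nu}.
\tag{5.2}
$$

Anonymous (2026, Section 5.1) gives this estimate for uniform merging. Corollary 2 covers every fixed tail profile and every power profile $\kappa u^{\kappa-1}$ with $\kappa\ge1$, with constants depending on the profile.

## 6 CONCLUSION

MM-FSL follows from a two-time second moment and the distribution of the later of two independent checkpoints. One window integral determines both the signal rate and the noise response. Like the original theorem, these results concern the SDE (3.2) and make no claim about its accuracy as a model of discrete SGD.

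## A PROOF OF THEOREM 1

**Step 1: Averaging the two-time moment.** By (3.2), the error $e_j=\vartheta_j-\theta_j^*$ is

$$
e_j(a)=-\theta_j^*e^{-\lambda_ja}+\int_0^ae^{-\lambda_j(a-\tau)}\sqrt{\lambda_j\varphi(\tau)}\,\mathrm dW_j(\tau).
$$

The stochastic integral is centered, so Itô isometry gives

$$
\mathbb E[e_j(a)e_j(b)]=|\theta_j^*|^2e^{-\lambda_j(a+b)}+\lambda_j\int_0^{\min(a,b)}e^{-\lambda_j(a+b-2\tau)}\varphi(\tau)\,\mathrm d\tau.
\tag{A.1}
$$

The merged error in coordinate $j$ is $\int_0^1\phi(u)e_j(tu)\,\mathrm du$. Its second moment is the integral of (A.1), at $(a,b)=(tu,tv)$, against $\phi(u)\phi(v)$. Ordinary Fubini applies because $e_j$ is continuous with bounded second moments on $[0,t]$. Multiplying by $\lambda_j/2$ and summing the nonnegative terms yields

$$
\overline{\mathcal E}_\phi(t)=\int_0^1\!\int_0^1\phi(u)\phi(v)\left[S\Big(\frac{t(u+v)}2\Big)+\int_0^{t\min(u,v)}K\Big(\frac{t(u+v)}2-\tau\Big)\varphi(\tau)\,\mathrm d\tau\right]\mathrm du\,\mathrm dv.
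$$

The bracket is at most $S(0)+K(0)\int_0^t\varphi<\infty$. Moving the $\tau$-integral outside proves (4.1) and (4.2).

**Step 2: Replacing a sum by a maximum.** Let $U,V$ be independent with density $\phi$. Given $x\in[0,1]$, $\varepsilon\ge0$, and $p>0$, put

$$
A=\{U\ge x,\ V\ge x\},\qquad M=\max(\varepsilon,\,U-x,\,V-x).
$$

On $A$ we have $M\le\varepsilon+U+V-2x\le3M$. By independence, $\mathbb P(A\cap\{M\le r\})$ equals $m_x(r)^2$ for $r\ge\varepsilon$, and it vanishes for $r<\varepsilon$. Since $M^{-p}=p\int_M^\infty r^{-p-1}\,\mathrm dr$, Tonelli's theorem gives

$$
\mathbb E\big[\mathbf 1_A\,(\varepsilon+U+V-2x)^{-p}\big]\asymp\mathbb E\big[\mathbf 1_A\,M^{-p}\big]=p\,I_p(x,\varepsilon),
\tag{A.2}
$$

with comparison constants $3^{-p}$ and $1$.

Now insert (3.4) into (4.2):

$$
S_\phi(t)\asymp t^{-s}\,\mathbb E\big[(1/t+U+V)^{-s}\big],\qquad
K_\phi(t;xt)\asymp t^{-\nu}\,\mathbb E\big[\mathbf 1_A\,(1/t+U+V-2x)^{-\nu}\big].
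$$

Also, $F_\phi(x)=\mathbb E[\mathbf 1_A(U+V-2x)^{-\nu}]$ by definition. All three expectations are instances of (A.2), which proves (4.6) and hence Proposition 1.

**Step 3: Integrating a power.** As $r\downarrow0$, the hypotheses on $\phi$ give $m_0(r)\sim c_0r^\kappa/\kappa$. For $x\in(0,1)$ they give $m_x(r)\sim\phi(x)r$, with $\phi(x)>0$. Each $m_x$ is nondecreasing and at most one. Therefore $m_x(r)\asymp\min(r,1)^k$ for all $r>0$, where $k=\kappa$ if $x=0$ and $k=1$ if $0<x<1$. It follows that

$$
I_p(x,\varepsilon)\asymp1+\int_\varepsilon^1r^{2k-p-1}\,\mathrm dr,\qquad 0\le\varepsilon\le1.
\tag{A.3}
$$

For the signal, (4.6) becomes

$$
S_\phi(t)\asymp t^{-s}\Big(1+\int_{1/t}^1r^{2\kappa-s-1}\,\mathrm dr\Big).
$$

For $t\ge2$, the factor in parentheses has order $1$, $\log t$, or $t^{s-2\kappa}$ according as $s<2\kappa$, $s=2\kappa$, or $s>2\kappa$. This is (4.3).

For the kernel, the integrand in (A.3) is $r^{1-\nu}$, which is integrable at zero because $\nu<2$. Thus $I_\nu(x,\varepsilon)\asymp1$ uniformly over $\varepsilon\in[0,1]$. Taking $\varepsilon=0$ and $\varepsilon=1/t$ in (4.6) gives $0<F_\phi(x)<\infty$ and (4.4). $\square$

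### A.1 The Last-Iterate Power Laws

We verify (3.4) directly from (3.1). Let $(G,p)$ be $(S,s)$ or $(K,\nu)$. Since $2q=1+\nu q$, in both cases $G(t)=\sum_ja_je^{-2\lambda_jt}$ with $a_j\asymp j^{-1-pq}$.

For $y\in[j,j+1]$, we have $a_j\asymp y^{-1-pq}$ and $\lambda_j\asymp y^{-q}$. Hence $G(t)$ is bounded above and below by constant multiples of

$$
\int_1^\infty y^{-1-pq}e^{-cty^{-q}}\,\mathrm dy=\frac{t^{-p}}q\int_0^tz^{p-1}e^{-cz}\,\mathrm dz,
$$

with a different $c>0$ in each bound. The last integral has order $t^p$ for $0<t\le1$ and order $1$ for $t\ge1$. Together with $0<G(0)<\infty$, this gives $G(t)\asymp(1+t)^{-p}$. $\square$

## B PROOFS OF THE COROLLARIES

**Proof of Corollary 1.** By monotone convergence, $I_p(x,1/t)$ increases to $I_p(x,0)$ as $t\to\infty$. Restricting the integral to $r\ge1$ gives a lower bound, so for $t\ge2$,

$$
m_x(1)^2/p\le I_p(x,1/t)\le I_p(x,0).
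$$

Since $m_0(1)=1$, (4.6) shows that $t^sS_\phi(t)\asymp1$ exactly when $I_s(0,0)<\infty$. This condition is (5.1).

Suppose next that $F_\phi(x)<\infty$. If $m_x(1)>0$, the same bounds give $I_\nu(x,1/t)\asymp I_\nu(x,0)$, and (4.6) gives (4.4). If $m_x(1)=0$, both sides of the comparison vanish. $\square$

**Proof of Corollary 2.** Put $d=\Delta/t$, $x=1-d$, and $b=\max(d,1/t)$. Let $\phi\le C$ everywhere and $\phi\ge c>0$ on $[1-\delta,1]$. Then $m_x(r)\le C\min(r,d)$ for all $r$, while $m_x(r)\ge c\delta d$ for $r\ge d$.

The range $r\ge b$ therefore contributes order $d^2b^{-\nu}$ to $I_\nu(x,1/t)$. The remaining range $1/t\le r<b$ is nonempty only when $b=d$. It then contributes at most

$$
C^2\int_0^dr^{1-\nu}\,\mathrm dr=\frac{C^2}{2-\nu}\,d^2b^{-\nu}.
$$

By (4.6), $K_\phi(t;t-\Delta)\asymp d^2(tb)^{-\nu}$. Since $tb=\max(\Delta,1)\asymp1+\Delta$, this is (5.2). $\square$
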